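\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Bits}{Bits}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Distributed Mirror Descent with Delayed Subgradients over Time-Varying
Networks: One Bit per Round in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained nonsmooth convex optimization by $N$ agents whose
subgradients are delayed by $\tau$ rounds and whose directed network is only
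$B$-connected. Liu, Yu and Ho obtained an $O(1/\sqrt T)$ error for this problem
by quantizing each of the $n$ coordinates in every round. Their constant grows
polynomially with $N$, $B$, $n$ and $\tau$. We give a randomized mirror descent
method in which an agent broadcasts a single bit per round. For an arbitrary
norm on $\R^n$, its expected error is
\[
O\Big(G\sqrt{D(\tau+1)/(\sigma T)}\Big)+\widetilde O\big(GR\,N^2Bn/T\big).
\]
Here $G$ and $R$ are the Lipschitz constant and the radius in that norm, and
$D/\sigma$ is the normalized Bregman radius. The first term is that of
centralized mirror descent with delay. The second depends neither on the mirror
map nor on how far the norm is from Euclidean. Consequently, in every
$n$-dimensional normed space, $\widetilde O(nGR/\varepsilon)$ bits per agent
suffice for accuracy $\varepsilon$. We show that the dependence on $n$ is
optimal up to logarithmic factors for every norm.

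\medskip\noindent\textbf{Keywords:} Distributed Optimization, Mirror Descent,
Adaptive Quantization, Delayed Subgradients, Gaussian Width, Communication
Complexity.
\end{abstract}

\section{Introduction}

In distributed optimization, each agent holds one summand of an objective and
learns about the other summands only through messages. Mirror descent adapts the
computation to the norm in which the problem is well scaled. This paper asks how
many bits the messages must carry when that norm is arbitrary.

Quantized subgradient methods have a long history. In \cite{NOOT}, a fixed
quantizer is shown to give convergence up to an error floor. In \cite{Doan}, a
shrinking quantizer removes the floor on a static network. In \cite{LYH}, Liu,
Yu and Ho treat mirror descent, delayed subgradients and time-varying networks
together. With their recommended parameters, their Theorem~1 gives the rate
$O(1/\sqrt T)$, with a coefficient that contains terms of order $\tau N^4B$ and
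$nN$. Their constants are measured in the Euclidean norm, and the mirror map
must be smooth with a separately convex divergence. Moreover, a receiver needs
the sender's quantization mid-value. This is a real vector that depends on the
sender's subgradient, and its transmission is not counted. In more recent work
on nonsmooth and online problems \cite{SafeEF,Yang}, the cost of compression
again multiplies the $T^{-1/2}$ term.

Sharper results are known when real vectors can be exchanged. In
\cite{Woodworth}, the optimal dependence on the delay is identified as
$\sqrt{\tau/T}$. In \cite{Lan,Scaman}, local subgradient steps reduce the number
of exchanges to $O(1/\varepsilon)$. In \cite{Kovalev}, the optimal complexity of
this kind is obtained for time-varying networks. These communication bounds
involve Euclidean constants. Passing from a general norm to a Euclidean one can
cost a factor $\sqrt n$, which leads to about $n^{3/2}/\varepsilon$ transmitted
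numbers.

The count of bits goes back to Tsitsiklis and Luo \cite{TL}. For two agents on
the cube, they prove a lower bound $\Omega(n\log(1/\varepsilon))$ and give a
cutting-plane protocol with $n^2\,\mathrm{polylog}(n/\varepsilon)$ bits. In
\cite{MT}, subgradient quantizers designed for the $\ell_p$ norms give
$\widetilde O(n/\varepsilon^2)$ bits in total. For a general norm we know of no
earlier bound that is nearly linear in $n$, even at constant accuracy.

Our contributions are the following. (i) We improve the convergence theorem of
\cite{LYH}. The network and the quantization move out of the $T^{-1/2}$ term and
into a $T^{-1}$ term, even at one bit per round. The delay enters through
$\sqrt{\tau+1}$. The norm is arbitrary. We need no doubly stochastic weights, no
Lipschitz gradient for the mirror map, and no separate convexity
(Theorem~\ref{thm:main} and Corollary~\ref{cor:one}).

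(ii) In every $n$-dimensional normed space,
$\widetilde O(nGR/\varepsilon)$ bits per agent suffice, while the number of
subgradients stays of the same order as in centralized mirror descent
(Corollary~\ref{cor:bits}). Up to logarithms, this saves a factor
$1/\varepsilon$ over the $\ell_p$ quantizers and a factor $\sqrt n$ over the
Euclidean reduction. It also improves on cutting planes when
$\varepsilon\gg GR/n$.

(iii) For every norm, $\Omega(Bn)$ one-bit rounds are necessary. In addition, no
norm needs fewer bits than the Euclidean norm in half the dimension, up to a
constant factor in the accuracy (Theorems~\ref{thm:low} and~\ref{thm:qs}). We do
not prove that the factors $N^2$ and $1/\varepsilon$ are optimal.

The method uses several known ideas. Its outer loop is of Douglas--Rachford type
\cite{EB}, with local steps as in \cite{Lan}. Signs of Gaussian projections, and
their link with Gaussian width, come from one-bit compressed sensing \cite{PV}.
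Shared Gaussian directions are used for smooth distributed optimization in
\cite{CORE}, and Gaussian smoothing of a potential is used for online learning
in \cite{ALST}. The new step is to quantize only the splitting residual and to
smooth both the primal and the dual projection. The splitting then absorbs the
quantization noise at the price of a product of two Gaussian widths. A classical
theorem of convex geometry bounds this product in every norm.

Section 2 defines the widths and the quantizer, and Section 3 states the model.
Section 4 gives the algorithm, and Section 5 analyzes it and chooses its
parameters. Section 6 proves the lower bounds, and Section 7 concludes. Three
lemmas are proved in the Appendix.

\section{Notation and Definition}

\subsection{Notation}

Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^n$, $\|\cdot\|_*$ is its
dual, and $|\cdot|$ is the Euclidean norm. The letter $\gamma$ denotes a
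standard Gaussian vector in $\R^n$. A bar denotes an average over the agents,
as in $\bar u=\frac1N\sum_iu_i$. The notation $\widetilde O$ hides logarithmic
factors.

For a compact convex set $S$, let $h_S(v)=\max_{u\in S}\ip vu$, and let
$\Proj_S$ be the Euclidean projection. For $\eta>0$, the \emph{smoothed
projection} is
\[
\Pi_S^\eta(\theta)=\E\,\Proj_S(\theta+\eta\gamma)\in S .
\]

\subsection{Gaussian Widths}

The Euclidean radii and Gaussian widths of the unit ball and the dual ball are
\[
r=\max_{\|x\|\le1}|x|,\qquad r_*=\max_{\|y\|_*\le1}|y|,\qquad
w=\E\|\gamma\|_*,\qquad w_*=\E\|\gamma\| .
\]
For $N$ agents and an integer $m\ge1$, put
\begin{equation}\label{kappa}
\kappa_m=\Big(r+\frac{w}{\sqrt{mN}}\Big)\Big(r_*+\frac{w_*}{\sqrt m}\Big).
\end{equation}
Since $\E|\ip\gamma x|=\sqrt{2/\pi}\,|x|$, we have $r\le\sqrt{\pi/2}\,w$ and
$r_*\le\sqrt{\pi/2}\,w_*$. Hence $\kappa_1\le6ww_*$. These quantities depend on
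the choice of coordinates. The following result is due to Lewis, Figiel,
Tomczak-Jaegermann and Pisier.

\begin{lem}[{\cite{FT}; \cite[Chapters 2 and 3]{Pisier}}]\label{lem:mm}
There is an absolute constant $C_0$ such that, for every norm on $\R^n$, some
invertible matrix $U$ satisfies
\[
\E\|U\gamma\|\cdot\E\|(U^{-1})^{\top}\gamma\|_*\le C_0\,n\log(n+1).
\]
\end{lem}

The substitution $x=Ux'$ changes none of the constants $G,R,D,\sigma$ of
Section~3. We can therefore always choose coordinates in which
\begin{equation}\label{kappa1}
\kappa_1\le6C_0\,n\log(n+1).
\end{equation}

\subsection{Adaptive Sign Quantization}

Fix $\Delta>0$ and integers $m,K\ge1$, and let $J=\lceil\log_4K\rceil$. The
encoder and the decoders share independent standard Gaussian vectors
$\gamma_1,\dots,\gamma_m$.

Given $\delta\in\R^n$ with $|\delta|\le\Delta$, the encoder takes the smallest
$s\in\{2^{-j}\Delta:0\le j\le J\}$ with $s\ge|\delta|$. It then draws signs
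$\epsilon_1,\dots,\epsilon_m\in\{-1,1\}$, independently given the Gaussian
vectors, with conditional means $(|\delta|/s)\,\mathrm{sign}\ip{\gamma_l}\delta$.
It transmits the index of $s$ and the signs. This word has
\begin{equation}\label{ell}
\ell=m+\lceil\log_2(1+\lceil\log_4K\rceil)\rceil
\end{equation}
bits, whatever the dimension. The decoded vector is
\[
\hat\delta=\sqrt{\frac\pi2}\;\frac sm\sum_{l=1}^m\epsilon_l\gamma_l .
\]

Call a random vector $\xi$ \emph{$a$-dominated} if $\E F(\xi)\le\E F(a\gamma)$
for every convex Lipschitz $F:\R^n\to\R$. In that case $c\xi$ is
$|c|a$-dominated for every real $c$. A sum of independent $a_i$-dominated
vectors is $(\sum_ia_i^2)^{1/2}$-dominated, as one sees by replacing the
summands with Gaussian vectors one at a time.

\begin{lem}\label{lem:quant}
The error $\hat\delta-\delta$ is $s\sqrt{2\pi/m}$-dominated, and
$s^2\le4|\delta|^2+\Delta^2/K$.
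\end{lem}
\begin{proof}
See Appendix A.1.
\end{proof}

\section{Distributed Optimization over a Time-Varying Network}

The agents $1,\dots,N$, with $N\ge2$, solve
\begin{equation}\label{goal}
\min_{x\in\X}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where $\X\subset\R^n$ is compact and convex. We use the average, which is also
the normalization used in the proofs of \cite{LYH}. After a translation we may
assume $0\in\X$. Let $R=\max_{x\in\X}\|x\|>0$, and let $x^*$ be a minimizer.

\begin{ass}\label{a1}
Each $f_i$ is convex on $\X$. In each round, agent $i$ may query one point
$x\in\X$. The answer is a subgradient $g_i(x)$ with $\|g_i(x)\|_*\le G$. A query
made in round $t$ can be used from round $t+\tau+1$ on.
\end{ass}

\begin{ass}\label{a2}
In round $t=0,1,\dots$, each agent broadcasts $b\ge1$ bits to its out-neighbors
in a directed graph with edge set $E(t)$. For every $c\ge0$, the union of the
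$E(t)$ over the window $cB\le t<(c+1)B$ is strongly connected.
\end{ass}

\begin{ass}\label{a3}
The mirror map $\phi$ is continuously differentiable near $\X$ and
$\sigma$-strongly convex on $\X$ with respect to $\|\cdot\|$. Its divergence
$V(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$ satisfies $V(x,0)\le D$ on
$\X$.
\end{ass}

These conditions on the functions, the graphs and the mirror map are weaker than
those of \cite{LYH}. On the other hand, our agents know their own labels and the
constants above, and they share a random seed that is independent of the
problem. They do not know the graphs or who receives their messages. We count
rounds, queries and bits. Local computation, which includes the Gaussian
integral in $\Pi_S^\eta$, is not counted.

The network enters only through the following standard flooding argument
(cf.\ \cite{KLO}).

\begin{lem}\label{lem:flood}
Suppose that each agent holds an $\ell$-bit word at the start of a window. Then
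all agents can learn all the words in $(N-1)B\lceil N\ell/b\rceil$ rounds.
\end{lem}
\begin{proof}
Agent $i$ forms a string of $N\ell$ bits, with its word in block $i$ and zeros
elsewhere. The string is cut into $\lceil N\ell/b\rceil$ segments, and $N-1$
windows are spent on each. During these windows every agent broadcasts its copy
of the segment and takes the bitwise OR with all copies it receives. By
Assumption~\ref{a2}, a $1$ that is held by some but not all agents reaches a new
agent in each window.
\end{proof}

\section{Mirror Descent with Delayed Subgradients under Adaptive Sign
Quantization}

Choose integers $K,m\ge1$ and $d\ge\tau+1$. Let $\ell$ be given by \eqref{ell},
and choose a multiple $H$ of $B$ with $H\ge(N-1)B\lceil N\ell/b\rceil$. The
algorithm runs for $T=KH$ rounds on two clocks. Communication uses
\emph{epochs}: epoch $k$ consists of the rounds $kH\le t<(k+1)H$. Queries use
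\emph{periods}: period $j$ consists of the rounds $jd\le t<\min\{(j+1)d,T\}$. No
relation between $d$ and $H$ is required.

Let $\Y=\{y:\|y\|_*\le G\}$, and set
\begin{gather*}
A=R\Big(r+\frac w{\sqrt{mN}}\Big),\qquad A_*=G\Big(r_*+\frac{w_*}{\sqrt m}\Big),
\qquad \rho=\frac{A_*}A,\qquad \Delta=2Rr,\\
\eta=\frac{Rw}{mN},\qquad \eta_*=\frac{Gw_*}m,\qquad
\alpha=\sqrt{\frac{\sigma dD}{10G^2T}},\qquad \beta=\frac1{52}.
\end{gather*}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Initialize
$\theta^0=\theta^1=\lambda_i^0=\lambda_i^1=0$, $c_{i,0}=0$ and $g_{i,-1}=0$ for
all $i$.
\begin{enumerate}
\item At the start of epoch $k$, every agent computes, for all $i$,
\begin{gather*}
\zeta^k=\Pi_\X^{\eta}(\theta^k),\qquad u_i^k=\Pi_\Y^{\eta_*}(\lambda_i^k),\\
z^k=\Proj_\X(\zeta^k-\bar u^k/\rho),\qquad y_i^k=u_i^k+\rho(z^k-\zeta^k).
\end{gather*}
\item In the first round of period $j$, agent $i$ queries $c_{i,j}$. The answer
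$g_{i,j}=g_i(c_{i,j})$ is available when period $j+1$ starts.
\item In round $t$ of epoch $k$ and period $j$, agent $i$ computes
\[
x_i(t)=\argmin_{x\in\X}\Big\{\ip{g_{i,j-1}-y_i^k}{x}+\frac\rho2|x-z^k|^2
+\frac1\alpha V(x,c_{i,j})\Big\}.
\]
\item At the end of period $j$, agent $i$ sets
$c_{i,j+1}=\argmin_{x\in\X}\sum_{t\in\text{period }j}V(x,x_i(t))$.
\item At the end of epoch $k$, agent $i$ quantizes its residual
\[
\delta_i^k=\frac1H\sum_{t\in\text{epoch }k}x_i(t)-z^k,
\]
using fresh randomness for each pair $(i,k)$. Let $s_i^k$ be the scale and
$\hat\delta_i^k$ the decoded vector. The words are flooded during epoch $k+1$.
Every agent then sets, for all $i$,
\[
\theta^{k+2}=\theta^k+\frac\beta N\sum_{l=1}^N\hat\delta_l^k,\qquad
\lambda_i^{k+2}=\lambda_i^k-\beta\rho\,\hat\delta_i^k .
\]
\end{enumerate}
Every agent outputs $\hat x=\frac1K\sum_{k=0}^{K-1}z^k\in\X$.
\smallskip\hrule\medskip

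Each $\delta_i^k$ is a difference of two points of $\X$, so
$|\delta_i^k|\le\Delta$ and the quantizer never saturates. The words of the last
two epochs do not affect the output and are used only in the analysis.

\begin{rmk}
The variables of Step 1 are functions of the flooded words and the shared seed.
By Lemma~\ref{lem:flood}, all agents hold identical copies of them. A receiver
therefore needs no real-valued information from the sender.
\end{rmk}

\section{Main Results}

We first bound the error for general parameters and then choose the parameters.
All sums over $k$ run from $0$ to $K-1$.

\subsection{Convergence Analysis}

For a round $t$ in epoch $k$, define
\[
e_i(t)=x_i(t)-z^k,\qquad p_i(t)=y_i^k-\rho e_i(t),\qquad
Q_k=\frac1N\sum_{i=1}^N|\delta_i^k|^2 .
\]
Define also the local error of agent $i$,
\[
L_i=\sum_{t=0}^{T-1}\big[f_i(x_i(t))-f_i(x^*)-\ip{p_i(t)}{x_i(t)-x^*}\big].
\]

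\begin{lem}\label{lem:split}
For every outcome of the randomness,
\begin{align}
K\big(f(\hat x)-f(x^*)\big)+\rho\sum_kQ_k
&\le\frac{\bar L}H+\rho\sum_k\ip{\bar\delta^k}{x^*-\zeta^k}\notag\\
&\quad+\frac1N\sum_{i=1}^N\max_{u\in\Y}\sum_k\ip{-\delta_i^k}{u-u_i^k}.
\label{split}
\end{align}
\end{lem}
\begin{proof}
Fix a round $t$ in epoch $k$, and omit these two indices. The optimality
condition for the projection that defines $z$ gives $\ip{\bar y}{z-x^*}\le0$.
Since $x_i-x^*=e_i+(z-x^*)$ and $y_i=u_i+\rho(z-\zeta)$, we obtain
\begin{align*}
\frac1N\sum_i\ip{p_i}{x_i-x^*}
&=\frac1N\sum_i\big(\ip{y_i}{e_i}-\rho|e_i|^2\big)+\ip{\bar y}{z-x^*}
-\rho\ip{\bar e}{z-x^*}\\
&\le\frac1N\sum_i\big(\ip{u_i}{e_i}-\rho|e_i|^2\big)+\rho\ip{\bar e}{x^*-\zeta}.
\end{align*}
The average of $e_i(t)$ over epoch $k$ is $\delta_i^k$, and the average of
$|e_i(t)|^2$ is at least $|\delta_i^k|^2$. Summing over $t$ gives
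\begin{equation}\label{s1}
\frac1{NH}\sum_{i,t}\ip{p_i(t)}{x_i(t)-x^*}
\le\sum_k\Big[\frac1N\sum_i\ip{u_i^k}{\delta_i^k}-\rho Q_k
+\rho\ip{\bar\delta^k}{x^*-\zeta^k}\Big].
\end{equation}
Next let $u_i^*=g_i(\hat x)\in\Y$. Because
$\sum_t(x_i(t)-\hat x)=H\sum_k\delta_i^k$, the subgradient inequality at
$\hat x$ gives
\begin{equation}\label{s2}
\frac1H\sum_tf_i(x_i(t))\ge Kf_i(\hat x)+\sum_k\ip{u_i^*}{\delta_i^k}.
\end{equation}
Substituting \eqref{s1} and \eqref{s2} into the definition of $\bar L/H$ proves
\eqref{split}.
\end{proof}

Lemma~\ref{lem:local} bounds the first term on the right of \eqref{split}. Its
bound involves neither $\rho$ nor the communicated variables.

\begin{lem}\label{lem:local}
For every agent and every outcome, $L_i\le8G\sqrt{DdT/\sigma}$.
\end{lem}
\begin{proof}
See Appendix A.2.
\end{proof}

Lemma~\ref{lem:regret} bounds the other two terms. The dimension does not appear
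in it.

\begin{lem}\label{lem:regret}
Let $S\ni0$ be compact and convex, with $\max_{u\in S}|u|\le r_S$ and
$\E h_S(\gamma)\le w_S$. Let $w_S,\nu,\mu>0$, and let $(\F_k)$ be a filtration.
Suppose that $q^k\in\R^n$ and $a_k\ge0$ are bounded and $\F_k$-measurable.
Suppose also that $\xi^k$ is $\F_{k+1}$-measurable and, conditionally on $\F_k$,
is $\sqrt\nu\,a_k$-dominated. Put $\psi^0=\psi^1=0$ and
$\psi^{k+2}=\psi^k+\mu(q^k+\xi^k)$. Then
\[
\E\max_{u\in S}\sum_k\ip{q^k}{u-\Pi_S^{\nu w_S}(\psi^k)}
\le\frac3\mu\Big(\nu w_S^2+\frac{r_S^2}2\Big)
+\mu\sum_k\E\Big(\frac{|q^k|^2}2+a_k^2\Big).
\]
\end{lem}
\begin{proof}
See Appendix A.3.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, for every norm and every admissible
sequence of graphs, the common output of Algorithm 1 after $T=KH$ rounds
satisfies
\begin{equation}\label{main}
\E f(\hat x)-f(x^*)\le8G\sqrt{\frac{Dd}{\sigma T}}+\frac{312\,GR\,\kappa_m}{K}.
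\end{equation}
\end{thm}
\begin{proof}
Let $\F_k$ be generated by the quantizer randomness of the epochs before $k$.
Then $\delta_i^k$ and $s_i^k$ are $\F_k$-measurable, and the errors
$\hat\delta_i^k-\delta_i^k$, $1\le i\le N$, are conditionally independent. Put
$Z_k=\frac1N\sum_i(s_i^k)^2$.

For the primal term of \eqref{split}, apply Lemma~\ref{lem:regret} with
\[
S=\X,\quad r_S=Rr,\quad w_S=Rw,\quad \nu=\frac1{mN},\quad \mu=\beta,\quad
q^k=\bar\delta^k,\quad \xi^k=\frac1N\sum_i(\hat\delta_i^k-\delta_i^k).
\]
By Lemma~\ref{lem:quant} and independence, we may take $a_k^2=2\pi Z_k$. We have
$\psi^k=\theta^k$, $\nu w_S=\eta$ and $|\bar\delta^k|^2\le Q_k$. Hence
\begin{equation}\label{primal}
\rho\,\E\sum_k\ip{\bar\delta^k}{x^*-\zeta^k}
\le\frac{3\rho R^2}\beta\Big(\frac{w^2}{mN}+\frac{r^2}2\Big)
+\beta\rho\sum_k\E\Big(\frac{Q_k}2+2\pi Z_k\Big).
\end{equation}

For the dual term of agent $i$, apply the same lemma with
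\[
S=\Y,\quad r_S=Gr_*,\quad w_S=Gw_*,\quad \nu=\frac1m,\quad \mu=\beta\rho,\quad
q^k=-\delta_i^k,\quad \xi^k=\delta_i^k-\hat\delta_i^k,
\]
and $a_k^2=2\pi(s_i^k)^2$. Now $\psi^k=\lambda_i^k$ and $\nu w_S=\eta_*$.
Averaging over $i$, we find that the last term of \eqref{split} has expectation
at most
\begin{equation}\label{dual}
\frac{3G^2}{\beta\rho}\Big(\frac{w_*^2}m+\frac{r_*^2}2\Big)
+\beta\rho\sum_k\E\Big(\frac{Q_k}2+2\pi Z_k\Big).
\end{equation}

Lemma~\ref{lem:quant} gives $Z_k\le4Q_k+4R^2r^2/K$. Since
$1+16\pi<52=1/\beta$, the last terms of \eqref{primal} and \eqref{dual} add up
to at most
\[
\beta\rho\Big[(1+16\pi)\sum_k\E Q_k+16\pi R^2r^2\Big]
\le\rho\sum_k\E Q_k+\rho R^2r^2 .
\]
The sum $\rho\sum_k\E Q_k$ cancels against the left side of \eqref{split}.
Therefore
\begin{align*}
K\big(\E f(\hat x)-f(x^*)\big)
&\le\frac{\E\bar L}H+\rho R^2\Big(\frac{156w^2}{mN}+79r^2\Big)
+\frac{G^2}\rho\Big(\frac{156w_*^2}m+78r_*^2\Big)\\
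&\le\frac{\E\bar L}H+156\Big(\rho A^2+\frac{A_*^2}\rho\Big)
=\frac{\E\bar L}H+312\,GR\,\kappa_m .
\end{align*}
Divide by $K$ and apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{How to Choose the Epochs and the Quantization Parameter}

We begin with the narrowest possible channel. Let
\[
\ell_T=1+\lceil\log_2(1+\lceil\log_4T\rceil)\rceil=O(\log\log(16T)).
\]

\begin{cor}\label{cor:one}
Let $b=1$. There is an absolute constant $C$ such that, for every norm and every
horizon $T\ge1$, the agents can compute within $T$ rounds a common point
$\hat x\in\X$ with
\begin{equation}\label{one}
\E f(\hat x)-f(x^*)\le12\,G\sqrt{\frac{D(\tau+1)}{\sigma T}}
+C\,GR\,\frac{N^2B\,n\log(n+1)\,\ell_T}{T}.
\end{equation}
\end{cor}
\begin{proof}
Use coordinates in which \eqref{kappa1} holds. Take $m=1$, $d=\tau+1$,
$H=N(N-1)B\ell_T$ and $K=\lfloor T/H\rfloor$. If $K\ge1$, then $\ell\le\ell_T$
and $KH\ge T/2$, so Theorem~\ref{thm:main} with horizon $KH$ gives \eqref{one}.
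If $K=0$, output $0$. Its error is at most $GR$, which is at most the second
term when $C\ge2$.
\end{proof}

\begin{rmk}
In Theorem 1 of \cite{LYH}, the network size, the window length and the
dimension all multiply $T^{-1/2}$. In \eqref{one} they multiply only $\ell_T/T$.
For the Euclidean ball in high dimension and $T\ge\tau+1$, the first term of
\eqref{one} is optimal up to a constant, even with unlimited communication
\cite[Theorem 1]{Woodworth}. The horizon need not be known in advance. Run the
method with horizons $B,2B,4B,\dots$ in succession. At any time $T\ge B$, the
last completed run has horizon at least $T/4$.
\end{rmk}

Longer epochs reduce the total number of bits. We say that an agent
\emph{originates} the bits of its own words, as opposed to the bits it relays.

\begin{cor}\label{cor:bits}
For every norm and every $0<\varepsilon\le GR$, the agents can reach expected
error at most $\varepsilon$ while each of them makes
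$\lceil256G^2D/(\sigma\varepsilon^2)\rceil$ queries and originates
\[
O\Big(n\log(n+1)\;\frac{GR}\varepsilon\;\log\log\frac{16nGR}\varepsilon\Big)
\]
bits. For two directly linked agents, this also bounds the total communication.
\end{cor}
\begin{proof}
Let $M$ be the stated number of queries. Take $m=1$ and
$K=\lceil624GR\kappa_1/\varepsilon\rceil$. Let $H$ be a sufficiently large
multiple of $MB$, and put $d=KH/M$. There are then exactly $M$ periods, and each
term of \eqref{main} is at most $\varepsilon/2$. Each agent originates at most
$K\ell$ bits. The claim follows from \eqref{kappa1} and \eqref{ell}.
\end{proof}

\begin{rmk}
The usual norms need no change of coordinates. For $\ell_1$ and $\ell_\infty$ we
have $ww_*\le n\sqrt{2\log(2n)}$. This covers the simplex and the cube of
\cite{TL}. For the Euclidean norm we have $r=r_*=1$ and $w=w_*\le\sqrt n$, so
$\kappa_1\le4n$ and the factor $\log(n+1)$ disappears. In the Euclidean case we
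also have $\kappa_n\le4$. With $m=n$, $b\ge N\ell$ and $H=(N-1)B$, the second
term of \eqref{main} is then $O(GRNB/T)$.
\end{rmk}

\begin{rmk}
A nearly linear number of bits suffices even without a Lipschitz assumption. Let
$\X=-\X$ be any convex body, and let each $f_i:\X\to[0,1]$ be convex. Use the
norm whose unit ball is $\X$, and let $0<\varepsilon\le1/2$. On
$(1-\varepsilon)\X$ all subgradients have dual norm at most $1/\varepsilon$.
Restricting to this set raises the infimum by at most $\varepsilon$.
Corollary~\ref{cor:bits} therefore gives expected error $2\varepsilon$ with
$\widetilde O(n/\varepsilon^2)$ bits per agent.
\end{rmk}

\section{Lower Bounds}

In this section each agent may know its entire function, and shared randomness
is allowed. The first result applies the counting argument of \cite{TL} to an
arbitrary norm.

\begin{thm}\label{thm:low}
Let $\X=\{x:\|x\|\le R\}$ for any norm on $\R^n$, and let $N\ge2$ and
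$B,b,T\ge1$. There is a graph sequence satisfying Assumption~\ref{a2} with the
following property. For every algorithm, there are functions satisfying
Assumption~\ref{a1} for which the output $\hat x$ of agent $N$ after $T$ rounds
has
\[
\E f(\hat x)-f(x^*)\ge\frac{GR}8\,2^{-bT/(Bn)} .
\]
\end{thm}
\begin{proof}
Activate the undirected path $1,2,\dots,N$ in the last round of each window, and
activate no edges in the other rounds. Draw $x^\circ$ uniformly from $\X$. Let
$f_i(x)=G\|x-x^\circ\|$ for $i\le\lceil N/2\rceil$, and let $f_i=0$ otherwise.
Then $f(x)-f(x^*)\ge\frac G2\|x-x^\circ\|$.

At most $bT/B$ bits pass from the first group of agents to the second. Fix all
the randomness of the algorithm. As $x^\circ$ varies, $\hat x$ then takes at
most $2^{bT/B}$ values. Put $a=\frac12\,2^{-bT/(Bn)}$. Comparing volumes gives
\[
\Pr\{\|\hat x-x^\circ\|\le aR\}\le2^{bT/B}a^n\le\tfrac12 .
\]
The error averaged over $x^\circ$ and the randomness is thus at least $GRa/4$,
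and some value of $x^\circ$ attains this bound.
\end{proof}

In particular, the error is at least $GR/16$ whenever $T\le Bn/b$. So the factor
$Bn$ in \eqref{one} reflects a cost of communication that is present in every
norm.

The second result compares different norms at all accuracies. For a
finite-dimensional normed space $\mathcal E$, let $\Bits(\mathcal E,\varepsilon)$
be the least number of bits with which two agents can agree on a point of
expected error at most $\varepsilon$ in \eqref{goal}. Here $\X$ is the unit ball
of $\mathcal E$, and $f_1,f_2$ range over the convex $1$-Lipschitz functions on
$\X$.

\begin{thm}\label{thm:qs}
There is an absolute constant $C_1$ such that, for every $n$-dimensional normed
space $\mathcal E$ and every $0<\varepsilon\le1$,
\[
\Bits\big(\ell_2^{\lceil n/2\rceil},\,2C_1\varepsilon\big)
\le\Bits(\mathcal E,\varepsilon)
\le O\Big(\frac{n\log(n+1)}\varepsilon\log\log\frac{16n}\varepsilon\Big).
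\]
\end{thm}
\begin{proof}
The upper bound is Corollary~\ref{cor:bits}. For the lower bound, let
$\mathcal B$ be the Euclidean unit ball of $\R^{\lceil n/2\rceil}$. Milman's
quotient of subspace theorem \cite{Milman} provides an absolute constant $C_1$,
a subspace $W\subset\mathcal E$ and a linear map $P:W\to\R^{\lceil n/2\rceil}$
with
\[
\mathcal B\subset P(\X\cap W)\subset C_1\mathcal B .
\]
Let $\mathcal Z=\{x\in\X\cap W:Px\in\mathcal B\}$. Given convex $1$-Lipschitz
functions $F_1,F_2$ on $\mathcal B$, with average $F$, agent $i$ forms
\[
f_i(x)=\min_{x'\in\mathcal Z}\Big\{\frac{F_i(Px')}{2C_1}+\|x-x'\|\Big\}.
\]
This function is convex and $1$-Lipschitz. Since $P\mathcal Z=\mathcal B$, we
have $\min_\X f\le\min_{\mathcal B}F/(2C_1)$.

Let $\chi(x)$ be a nearest point of $\mathcal Z$ to $x$ in the norm $\|\cdot\|$,
chosen by a fixed rule. For $x'\in\mathcal Z$ we have
$|Px'-P\chi(x)|\le C_1\|x'-\chi(x)\|\le2C_1\|x-x'\|$. Hence
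$F_i(P\chi(x))\le2C_1f_i(x)$. If $\hat x$ has expected error $\varepsilon$ for
$f$, then $P\chi(\hat x)$ has expected error at most $2C_1\varepsilon$ for $F$.
\end{proof}

Thus a bound better than $\widetilde O(n/\varepsilon)$ for any one family of
norms would give the same improvement in Euclidean space.

\section{Conclusion}

One bit per round is enough for distributed mirror descent to reach the order of
the centralized delayed rate on any $B$-connected directed network. In every
norm, the additional error is $\widetilde O(GRN^2Bn/T)$. Three questions are not
settled here: the optimal dependence on $N$, whether the factor $1/\varepsilon$
in the number of bits is necessary, and whether a deterministic method can do as
well.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:quant}}

Either $s<2|\delta|$, or $s=2^{-J}\Delta\le\Delta/\sqrt K$. This proves the
bound on $s^2$.

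The vectors $\epsilon_l\gamma_l$ are independent and identically distributed.
Let $X=\epsilon_1\gamma_1$. Rotation invariance gives
$\E X=\sqrt{2/\pi}\,\delta/s$, so $\E\hat\delta=\delta$. Let $X'$ be an
independent copy of $X$, and let $\varsigma$ be an independent uniform sign.
Then $\varsigma X$ is a standard Gaussian vector. For a convex Lipschitz $F$,
Jensen's inequality and the symmetry of $X-X'$ give
\begin{align*}
\E F(X-\E X)&\le\E F(X-X')=\E F\big(\varsigma(X-X')\big)\\
&\le\tfrac12\E F(2\varsigma X)+\tfrac12\E F(-2\varsigma X')=\E F(2\gamma).
\end{align*}
Thus $X-\E X$ is $2$-dominated, and a sum of $m$ independent copies is
$2\sqrt m$-dominated. Multiplying by $\sqrt{\pi/2}\,s/m$ proves the lemma.
\qed

\subsection{Proof of Lemma \ref{lem:local}}

We omit the agent index on $x(t)$, $p(t)$, $c_j$ and $g_j$. For $t$ in period
$j$, put $v_t=\|x(t)-c_j\|$ and $v'_t=\|c_{j+1}-x(t)\|$. The optimality
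condition of Step 3 and the three-point identity give
\begin{equation}\label{l1}
\alpha\ip{g_{j-1}-p(t)}{x(t)-x^*}\le V(x^*,c_j)-V(x^*,x(t))-V(x(t),c_j).
\end{equation}
Let $d_j$ be the length of period $j$. It equals $d$, except that the last
period may be shorter. The function minimized in Step 4 is $d_j\phi$ plus an
affine function. Its optimality condition therefore gives
\begin{equation}\label{l2}
\sum_{t\in\text{period }j}V(x^*,x(t))\ge d_jV(x^*,c_{j+1})
+\sum_{t\in\text{period }j}V(c_{j+1},x(t)).
\end{equation}
Sum \eqref{l1} over all rounds and use \eqref{l2}. The terms
$d_j[V(x^*,c_j)-V(x^*,c_{j+1})]$ add up to at most $dV(x^*,0)\le dD$. By strong
convexity,
\begin{equation}\label{l3}
\sum_j\sum_{t\in\text{period }j}\ip{g_{j-1}-p(t)}{x(t)-x^*}
\le\frac{dD}\alpha-\frac\sigma{2\alpha}\sum_t\big(v_t^2+(v'_t)^2\big).
\end{equation}

By Assumption~\ref{a1}, $f_i$ is $G$-Lipschitz on $\X$. If $t$ lies in a period
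$j\ge1$, then $g_{j-1}$ is a subgradient at $c_{j-1}$, and $t-d$ lies in period
$j-1$. Hence
\begin{align*}
f_i(x(t))-f_i(x^*)-\ip{g_{j-1}}{x(t)-x^*}&\le2G\|x(t)-c_{j-1}\|\\
&\le2G\,(v_t+v'_{t-d}+v_{t-d}).
\end{align*}
In period $0$ we have $g_{-1}=0$ and $c_0=0$, so the same left side is at most
$G(v_t+R)$. Adding these inequalities to \eqref{l3} yields
\begin{align*}
L_i&\le\frac{dD}\alpha+GR\min\{d,T\}
+\sum_t\Big[4Gv_t+2Gv'_t-\frac\sigma{2\alpha}\big(v_t^2+(v'_t)^2\big)\Big]\\
&\le\frac{dD}\alpha+GR\min\{d,T\}+\frac{10\alpha G^2T}\sigma .
\end{align*}
Assumption~\ref{a3} implies $R\le\sqrt{2D/\sigma}$, and
$\min\{d,T\}\le\sqrt{dT}$. With our choice of $\alpha$,
\[
L_i\le\big(2\sqrt{10}+\sqrt2\big)G\sqrt{DdT/\sigma}\le8G\sqrt{DdT/\sigma}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:regret}}

We use a smoothed potential as in \cite{ALST}. The two interleaved sequences
follow \cite{WO}, and the auxiliary sum of the noise follows \cite{NJLS}. Write
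$\eta_S=\nu w_S$, and define
\[
\Psi(\psi)=\max_{u\in S}\Big\{\ip\psi u-\frac{|u|^2}2\Big\},\qquad
\Phi(\psi)=\E\,\Psi(\psi+\eta_S\gamma).
\]
Both functions are convex and Lipschitz. Since $\nabla\Psi=\Proj_S$, we have
$\nabla\Phi=\Pi_S^{\eta_S}$, and this map is $1$-Lipschitz in the Euclidean
norm. Moreover, $\Psi(0)=0$ and $\Psi(\psi+v)\le\Psi(\psi)+h_S(v)$. These facts
and Jensen's inequality give
\begin{equation}\label{r1}
\Phi(0)\le\nu w_S^2,\qquad
\Phi(\psi)\ge\Psi(\psi)\ge h_S(\psi)-r_S^2/2 .
\end{equation}

Suppose that $\xi$ is $\sqrt\nu\,a$-dominated. The variances of independent
Gaussian vectors add, so
\begin{align}
\E\,\Phi(\psi+\xi)&\le\E\,\Psi\Big(\psi+\sqrt{\eta_S^2+\nu a^2}\;\gamma\Big)
\notag\\
&\le\Phi(\psi)+\Big(\sqrt{\eta_S^2+\nu a^2}-\eta_S\Big)w_S
\le\Phi(\psi)+\frac{a^2}2 .\label{r2}
\end{align}
Apply \eqref{r2} conditionally at the point $\psi^k+\mu q^k$, and then use the
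Lipschitz continuity of $\nabla\Phi$. This gives
\[
\E[\Phi(\psi^{k+2})\mid\F_k]\le\Phi(\psi^k)+\mu\ip{q^k}{\nabla\Phi(\psi^k)}
+\frac{\mu^2}2\big(|q^k|^2+a_k^2\big).
\]
Summing over $k$, we obtain
\begin{equation}\label{r3}
\E[\Phi(\psi^K)+\Phi(\psi^{K+1})]\le2\Phi(0)
+\sum_k\E\Big[\mu\ip{q^k}{\nabla\Phi(\psi^k)}
+\frac{\mu^2}2\big(|q^k|^2+a_k^2\big)\Big].
\end{equation}
Let $\omega=-\mu\sum_k\xi^k$. Applying \eqref{r2} conditionally to the partial
sums of $\omega$ gives
\begin{equation}\label{r4}
\E\,\Phi(\omega)\le\Phi(0)+\frac{\mu^2}2\sum_k\E a_k^2 .
\end{equation}
Finally, $\mu\sum_kq^k=\psi^K+\psi^{K+1}+\omega$. By the subadditivity of $h_S$
and \eqref{r1},
\[
\mu\max_{u\in S}\sum_k\ip{q^k}u
\le\Phi(\psi^K)+\Phi(\psi^{K+1})+\Phi(\omega)+\frac{3r_S^2}2 .
\]
Take expectations, insert \eqref{r3}, \eqref{r4} and $\Phi(0)\le\nu w_S^2$, and
divide by $\mu$.
\qed

\end{document}
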